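\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dr}{\mathsf{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Any-Ratio Tracking: Moment Sketches for Correlation Losses\\ without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pearson and concordance correlation coefficients (PCC, CCC) can be optimized with small batches by replacing population moments with an exponential moving average (EMA). Yan et al.\ prove that this ``sketch'' is consistent if the moments drift slowly. The best general analysis we know of such recursions takes the learning rate $\eta$ to be a small enough multiple of the EMA rate $\alpha$. We determine when the restriction can be dropped. When a smooth function $F$ of the moments with $\nabla F\ne0$ is maximized, the plain EMA recursion tracks the moments and reaches stationarity for every model and \emph{every} ratio $\eta/\alpha$ if and only if $F$ is quasiconvex. In raw moments, CCC is quasiconvex everywhere, and PCC is quasiconvex where it is nonnegative. For CCC the sketch may even be polynomially slower than the parameters: with $\eta=T^{-1/2}$, the average gradient norm is $O(T^{-1/4})$ for all $\alpha\in[T^{-3/4},T^{-1/4}]$, and the exponent $3/4$ is sharp. Raw moments matter here, since a sketch that averages within-batch variances can oscillate forever.
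\end{abstract}

\section{Introduction}

A correlation coefficient is a nonlinear function of a few population moments, so its mini-batch gradient is biased. The B2P-EMA method of Yan, Miao, Yu and Huang \citep{yan} stores running averages of these moments and treats them as constants during backpropagation. Their main theorem states that the averages follow the current population moments and that the gradient bias vanishes.

That theorem assumes that the moments move by $o(\alpha_t)$ per step, where $\alpha_t$ is the EMA rate. It gives no rate and makes no claim that training converges. Compositional optimization supplies both when the learning rate $\eta_t$ is below a problem-dependent multiple of $\alpha_t$ \citep{alset}. The multiple involves Lipschitz constants of the model, which are rarely known. Both arguments need the sketch to correct its error faster than the parameters can create it.

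We show that correlation objectives are stable for a different reason. Their sublevel sets in raw moments are convex (for PCC, at nonnegative levels), and this prevents a lagging sketch from sustaining an oscillation.

\paragraph{Contributions.}
For bounded smooth models trained by SGD, we

(i) prove that a raw-moment sketch tracks and that the coupled nonconvex dynamics reach stationarity, almost surely, with no drift assumption and at every bounded ratio $\eta_t/\alpha_t$. This holds for all quasiconvex objectives, including CCC, and for PCC on runs with eventually nonnegative correlation. For CCC, the gradients are consistent even if $\eta_t/\alpha_t\to\infty$ (Theorem~\ref{thm:track});

(ii) give finite-time bounds for every pair of constant step sizes. For CCC they match the rate of SGD with exact moments over a range of $\alpha$ spanning a factor $\sqrt T$ (Theorem~\ref{thm:rate});

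(iii) show that quasiconvexity is necessary, that the original B2P-EMA sketch can fail at any fixed ratio, and that the lower end of the range in (ii) is exact (Proposition~\ref{prop:sharp}).

\section{Related Work}

\paragraph{Stochastic Compositional Optimization}
Tracking an inner expectation by an EMA is the SCGD method of Wang, Fang and Liu \citep{scgd}, who take $\eta_t/\alpha_t\to0$. The closest result to ours is due to Chen, Sun and Yin \citep[Theorem~1]{alset}. They obtain the SGD rate $T^{-1/4}$ for the uncorrected recursion with $\alpha\asymp\eta\asymp T^{-1/2}$ and a ratio set from the Lipschitz constants. We reuse their way of bounding the motion of the target. Other methods reach this rate by averaging the gradient as well \citep{nasa}, or by correcting the EMA with a Jacobian--vector product or a second function evaluation \citep{scsc}. With $\eta=T^{-1/2}$, the tracking bound for the corrected EMA \citep[Lemma~1]{scsc} gives an error of order $\sqrt\alpha+(\alpha T)^{-1/2}$. Our CCC bound has $\alpha+(\alpha T)^{-1}$ in its place and needs no correction. Variance-reduced methods attain $T^{-1/3}$ using additional gradient evaluations \citep{storm}. We do not improve on that oracle complexity.

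\paragraph{Noise Averaging and Generalized Convexity}
In contractive two-timescale approximation, the linear effect of the fast noise on the slow iterate averages out \citep{han,chandak,sarkar}. Theorem~\ref{thm:rate}(c) adapts this idea to nonconvex objectives. Our main argument concerns the opposite regime. It starts from the tangent approximation of $F$ at the sketch. For convex $F$ this is the usual minorant of EM-type methods (cf.\ \citep{em}), and for a ratio its linear term is a multiple of Dinkelbach's residual \citep{dink}. The Hessians of PCC and CCC are indefinite, so the minorant argument does not apply. We supplement it with an integrating factor, whose exponential part is a classical convexification device \citep{fenchel}.

\section{Correlation Objectives and Their Level Sets}

\subsection{Problem Setup and Raw Moments}

Let $f_\theta(x)$, $\theta\in\R^d$, predict a label $y$ whose mean and variance are known. After applying one affine map to labels and predictions, $\E y=0$ and $\E y^2=1$. Put
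\[
m(\theta)=(\mu,q,C)=\E\big[(f_\theta,\ f_\theta^2,\ yf_\theta)\big].
\]
We maximize $\Phi(\theta)=F(m(\theta))$, where
\begin{equation}\label{eq:F}
F=\frac CS,\qquad S=\frac{1+q}2\ \ \text{(CCC)},\qquad S=\sqrt{q-\mu^2+\varepsilon}\ \ \text{(PCC)}.
\end{equation}
Here $\varepsilon>0$ is the stabilizer used in \citep{yan}. If $|y|,|f_\theta|\le M$, all batch and population moments lie in the convex set $Z=\{\mu^2\le q\le M^2,\ |C|\le M^2\}$. On $Z$ we have $\partial_CF>0$.

\subsection{Curvature along Level Sets}

Consider the following condition at a point $z$:
\begin{equation}\label{eq:Q}
v^\top\nabla^2F(z)\,v\ge0\quad\text{for all }v\perp\nabla F(z).\tag{Q}
\end{equation}
A $C^2$ function without critical points on an open convex set is quasiconvex, meaning that its sublevel sets are convex, if and only if \eqref{eq:Q} holds at every point \citep{crouzeix}.

\begin{lemma}[Curvature of PCC and CCC]\label{lem:curv}
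Let $z\in Z$ and $v\perp\nabla F(z)$. For CCC, $v^\top\nabla^2Fv=0$. For PCC,
\[
v^\top\nabla^2F\,v=\frac F{S^2}\big(v_\mu^2+(\nabla S\cdot v)^2\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:geom}. Thus CCC satisfies \eqref{eq:Q} on $Z$, and PCC satisfies it exactly where $C\ge0$.

\section{Method: The Raw-Moment Sketch}

Let $h(\theta;\xi)=\frac1B\sum_i(f_i,f_i^2,y_if_i)$ be the raw moments of an i.i.d.\ batch $\xi$ of size $B\ge1$. With $h_t=h(\theta_t;\xi_t)$, we study
\begin{equation}\label{eq:alg}
z_{t+1}=(1-\alpha_t)z_t+\alpha_th_t,\qquad
g_t=(\nabla_\theta h_t)^\top\nabla F(z_{t+1}),\qquad
\theta_{t+1}=\theta_t+\eta_tg_t.
\end{equation}
This is SCGD with one batch shared by both updates. Differentiating \eqref{eq:F} shows that $-g_t$ is the gradient of the stop-gradient pseudo-loss of \citep{yan}, without clipping of the PCC estimate.

B2P-EMA uses the same pseudo-loss, but averages unbiased within-batch estimates of $(\mu,q-\mu^2,C)$, which requires $B\ge2$. We call this the \emph{centered sketch}. Under \eqref{eq:alg}, the variance estimate $\hat\sigma^2=\hat q-\hat\mu^2$ instead evolves as
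\[
\hat\sigma^2\leftarrow(1-\alpha_t)\hat\sigma^2+\frac{\alpha_t}B\sum_i(f_i-\bar f)^2+\alpha_t(1-\alpha_t)(\bar f-\hat\mu)^2,
\]
where $\bar f$ is the batch mean. The essential difference is the last term, the between-batch part of a pooled variance. The cost per step is unchanged.

\section{Theoretical Study}

We treat tracking first, then rates, then sharpness. The analysis covers \eqref{eq:alg} for a general function $F$, with $m(\theta)=\E h(\theta;\xi)$ and $\Phi=F\circ m$.

\begin{assumption}[Smoothness and Boundedness]\label{as}\leavevmode
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \textbf{Objective.} $Z\subset\R^p$ is compact and convex with nonempty interior, $F$ is $C^3$ near $Z$, and $\nabla F\neq0$ on $Z$.
\item \textbf{Model.} The $\xi_t$ are i.i.d., $h(\theta;\xi)\in Z$, and $\nabla_\theta h$ is bounded and Lipschitz in $\theta$, uniformly in $\xi$.
\item \textbf{Steps.} The start $(\theta_0,z_0)\in\R^d\times Z$ and the steps $\alpha_t,\eta_t\in(0,1]$ are deterministic, and $\eta_t$ is nonincreasing.
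\end{enumerate}
\end{assumption}

This assumption is in force throughout. For PCC and CCC, (1) and (2) hold if $y$, $f_\theta$ and $\nabla_\theta f_\theta$ are bounded and $\nabla_\theta f_\theta$ is uniformly Lipschitz. Write $m_t=m(\theta_t)$, and let $\E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$. Constants $L,c>0$ may change between occurrences. They depend only on $F$, $Z$ and the bounds in (2), and $L_K$ also depends on $K$.

In statements involving $\omega$, we fix a nonempty closed convex set $Z_0\subset Z$ on which \eqref{eq:Q} holds and put $\omega(z)=\operatorname{dist}(z,Z_0)$. \emph{For quasiconvex $F$, and so for CCC, we take $Z_0=Z$ and $\omega\equiv0$.} For PCC we take $\omega(z)=\max(-C,0)$.

\subsection{Tracking at Every Step-size Ratio}

\begin{theorem}[Tracking and convergence without slow drift]\label{thm:track}
Let $\sum\alpha_t=\sum\eta_t=\infty$ and $\sum(\alpha_t^2+\eta_t^2)<\infty$.
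\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose $\eta_t\le K\alpha_t$ for some finite $K$, however large. Almost surely on the event $\{\sum\alpha_t\omega(m_t)<\infty\}$,
\begin{equation}\label{eq:limits}
z_t-m(\theta_t)\to0,\qquad \E_tg_t-\nabla\Phi(\theta_t)\to0,\qquad\nabla\Phi(\theta_t)\to0 .
\end{equation}
For quasiconvex $F$, these limits hold almost surely and in $L^2$.
\item For PCC, suppose $\eta_t\le K\alpha_t$, $z_0=m(\theta_0)$ and $\Phi(\theta_0)>0$. Then \eqref{eq:limits} holds with probability at least $1-L_K(\sum\alpha_t^2)^{1/4}/\Phi(\theta_0)$.
\item For CCC, suppose $\alpha_t/\eta_t$ is nonincreasing, possibly with limit $0$. Then the last two limits in \eqref{eq:limits}, and $F(z_t)-\Phi(\theta_t)\to0$, hold almost surely and in $L^2$.
\end{enumerate}
\end{theorem}

The first two limits in \eqref{eq:limits} correspond to the conclusions of \citep{yan}. Part (c) reverses the timescales. For example, it allows the plain running mean $\alpha_t=1/(t+1)$ with $\eta_t=(t+1)^{-0.6}$.

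The proof, in Appendices~\ref{app:energy} and~\ref{app:track}, follows the scalar $s=\nabla F(z)\cdot(m(\theta)-z)$. To first order and on average, a parameter step increases $s$, and a sketch step changes $F(z)$ by $\alpha s$. Positive values of $s$ therefore cannot persist, because $F$ is bounded. Condition \eqref{eq:Q} makes negative values decay once $s$ is suitably weighted. Neither fact depends on $\eta/\alpha$.

\subsection{Rates for Every Pair of Step Sizes}

For constant steps $\alpha,\eta$, define
\[
R_T=\frac1T\sum_{t<T}\E\|\nabla\Phi(\theta_t)\|,\qquad
\Omega_T=\frac1T\sum_{t<T}\E\,\omega(m_t),\qquad
\Delta=\frac1T+\eta^2 .
\]
The standard bound for SGD with exact moments is $R_T\le L\sqrt{\Delta/\eta}$ \citep{gl}.

\begin{theorem}[Finite-time bounds]\label{thm:rate}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $K>0$, if $\eta=K\alpha$ then
\[
\frac1T\sum_{t<T}\E\big[\|\nabla\Phi(\theta_t)\|^2+\|z_t-m_t\|^2\big]\le L_K\big(\Delta/\eta+\Omega_T\big).
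\]
\item For all $\alpha,\eta\in(0,1]$,
\begin{align*}
\text{CCC:}\quad R_T&\le L\big(\sqrt{\Delta/\eta}+\alpha+\Delta/\alpha\big),\\
\text{PCC:}\quad R_T&\le L\big(\sqrt{\Delta/\eta}+\alpha+\sqrt{\Delta/\alpha+\Omega_T}\big).
\end{align*}
\item There is $c_0>0$ such that $R_T\le L(\sqrt{\Delta/\eta}+\alpha)$ whenever $\eta\le c_0\alpha$. This part does not need \eqref{eq:Q}, and it also holds for the centered sketch.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:rate} for the proof. With $\eta=T^{-1/2}$, the CCC bound reads
\[
R_T\le L\Big(T^{-1/4}+\alpha+\frac1{\alpha T}\Big).
\]
Every $\alpha\in[T^{-3/4},T^{-1/4}]$ thus gives the SGD rate, and no problem constant is needed to choose either step.

\subsection{Sharpness of the Conditions}

\begin{proposition}[Three obstructions]\label{prop:sharp}
In (a) and (b), fix any $K>0$ and let $\eta_t=K\alpha_t$, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2$ below a positive threshold depending on the example.
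\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If \eqref{eq:Q} fails at an interior point of $Z$, there are a model $h$ and a start such that, with probability at least $1/2$,
\[
\inf_t\big(\|\nabla\Phi(\theta_t)\|+\|z_t-m_t\|\big)>0 .
\]
For PCC this occurs for a regression model with negative correlation.
\item There are a bounded smooth regression model with positive CCC and a start such that, with probability at least $1/2$, the error of the centered sketch is bounded away from zero for all $t$.
\item There are a CCC model and a start for which \eqref{eq:alg} with $\eta=T^{-1/2}$ satisfies
\[
R_T\ge c\min\{1,(\alpha T)^{-1}\}-LT^{-1/4}\qquad\text{for all }\alpha\text{ and }T.
\]
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:sharp}. Theorem~\ref{thm:track}(a) and part (a) together give a characterization: \emph{the limits \eqref{eq:limits} hold almost surely for every model, start and bounded step-size ratio if and only if $F$ is quasiconvex.} Part (b) shows that the slow-drift hypothesis of \citep{yan} cannot simply be deleted for the original sketch.

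\begin{remark}[Scope]
We assume boundedness and SGD updates, whereas \citep{yan} assumes moment bounds and allows any parameter sequence with slow drift. The PCC constants depend on $\varepsilon$. Part (c) concerns the time average $R_T$ and comes from the initial transient of the sketch. We do not claim that the endpoint $T^{-1/4}$ or the PCC bound is sharp.
\end{remark}

\section{Conclusion}

Whether a plain moving average needs a faster timescale than the parameters is decided by the level sets of the objective. Averaging raw moments removes the requirement for CCC and for nonnegative PCC at no extra cost. Our results are theoretical, and their extension to adaptive optimizers remains open.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Geometric Identities}\label{app:geom}

For $(\theta,z)\in\R^d\times Z$, write $H=\nabla^2F(z)$, $n=\nabla F(z)/\|\nabla F(z)\|^2$, and
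\begin{gather*}
e=m(\theta)-z,\qquad s=\nabla F(z)\cdot e,\qquad e_\perp=e-sn,\\
Q=e_\perp^\top He_\perp,\qquad G=\nabla m(\theta)^\top\nabla F(z).
\end{gather*}
A subscript $t$ means evaluation at $(\theta_t,z_t)$, and $x_\pm=\max(\pm x,0)$. These quantities are bounded, as is $g_t$. Since $\nabla F$ is Lipschitz,
\begin{equation}\label{eq:basic}
\|G_t-\nabla\Phi(\theta_t)\|\le L\|e_t\|,\qquad\|\E_tg_t-G_t\|\le L\alpha_t .
\end{equation}
The second bound accounts for the shared batch.

\subsection{An integrating factor}

\begin{lemma}\label{lem:weight}
Let $k=\max_Z|n^\top Hn|$ and $w=\exp(kF)/\|\nabla F\|^2$. Then
\[
|e^\top He-Q|\le L|s|\|e\|,\qquad
w\,e^\top He+s\,\nabla w\cdot e\ge wQ,\qquad
Q_-\le L\,\omega(z)\|e\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding $Q$ gives $e^\top He=Q+2s\,n^\top He-s^2n^\top Hn$. The first claim follows because $|s|\le L\|e\|$. Since $\nabla w=w(k\nabla F-2Hn)$, the left side of the second claim equals $w\,(Q+(k-n^\top Hn)s^2)$. For the third, let $\Pi(z)$ be the orthogonal projection onto $\nabla F(z)^\perp$. Then $Q=e^\top\Pi H\Pi e$, and $\Pi H\Pi$ is Lipschitz on $Z$ and positive semidefinite on $Z_0$.
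\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv} and a stationarity bound}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Differentiating $C=FS$ twice along $v\perp\nabla F$ gives $S\,v^\top Hv=-F\,v^\top\nabla^2S\,v$. For CCC, $S$ is affine. For PCC, differentiating $S^2=q-\mu^2+\varepsilon$ twice gives $S\,v^\top\nabla^2S\,v=-v_\mu^2-(\nabla S\cdot v)^2$.
\end{proof}

\begin{lemma}\label{lem:stat}
For PCC and CCC,
$\|\nabla\Phi(\theta)\|+|\Phi(\theta)-F(z)|\le L\big(\|G\|+|s|+|Q|^{1/2}\big)$.
\end{lemma}

\begin{proof}
Write $m=m(\theta)$. From $S\nabla F=(0,0,1)-F\nabla S$ we get
\begin{align*}
S(m)\big(F(m)-F(z)\big)&=S(z)s-F(z)\big(S(m)-S(z)-\nabla S(z)\cdot e\big),\\
S(m)\nabla\Phi&=S(z)G+\nabla m^\top\big(F(z)\nabla S(z)-F(m)\nabla S(m)\big).
\end{align*}
This proves the claim for affine $S$. For PCC it proves the claim up to an extra term $L|F(z)|\|e\|\le L|s|+L|F(z)|\|e_\perp\|$. The map $v\mapsto(v_\mu,\nabla S\cdot v)$ is injective on $\nabla F^\perp$, because $\partial_qS\ne0$, $\partial_CS=0$ and $\partial_CF\ne0$. By compactness and Lemma~\ref{lem:curv}, $|Q|\ge c|F(z)|\|e_\perp\|^2$. Hence $|F(z)|\|e_\perp\|\le L|Q|^{1/2}$.
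\end{proof}

\section{Proofs for the Theoretical Study}

\subsection{An energy inequality for all step sizes}\label{app:energy}

\begin{lemma}\label{lem:energy}
Let $r_t\in(0,1]$ be deterministic and nonincreasing, with $r_t\eta_t\le\alpha_t$. Put $\nu_t=\eta_t^2+\alpha_t^2/r_t$. For a stopping time $\tau$, write $\langle X\rangle=\E\sum_{t<\tau}X_t$. Then
\[
\Big\langle\eta\|G\|^2+\alpha r\|e\|^2+\alpha\min\Big\{|s|,\frac{s^2}{r+\eta}\Big\}+\alpha|Q|\Big\rangle
\le L\big(1+\langle\nu\rangle+\langle\alpha Q_-\rangle\big).
\]
If $r_t$ is constant, $\langle\alpha Q_-\rangle$ may be replaced by $\langle\alpha\,\omega(m)\rangle$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\tau$ is bounded. Write $\dr X=\E_t[X_{t+1}-X_t]$, and omit the index $t$ where possible.

\paragraph{Step 1: One-step expansions.}
Let $u=w(z)s$. Both $s$ and $u$ have bounded Lipschitz gradients on the convex set $\R^d\times Z$, and
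\begin{align*}
\nabla_\theta s&=G,&\nabla_zs\cdot e&=-s+e^\top He,\\
\nabla_\theta u&=wG,&\nabla_zu\cdot e&=-u+w\,e^\top He+s\nabla w\cdot e.
\end{align*}
We have $\dr z=\alpha e$ and $\dr\theta=\eta G+O(\eta\alpha)$, and all second-order remainders are $O(\alpha^2+\eta^2)=O(\nu)$. Lemma~\ref{lem:weight} therefore gives
\begin{align}
\dr F(z)&\ge\alpha s-L\nu,\label{eq:dF}\\
\dr s&\ge\eta\|G\|^2-\alpha s+\alpha Q-L\alpha|s|\|e\|-L\nu,\label{eq:ds}\\
\dr u&\ge-\alpha u-L\alpha Q_--L\nu.\label{eq:du}
\end{align}
The same expansion gives the pathwise bound
\begin{equation}\label{eq:inc}
|s_{t+1}-s_t|+|u_{t+1}-u_t|\le L(\eta\|G\|+\eta^2+\alpha).
\end{equation}

\paragraph{Step 2: A smoothed positive part.}
Let $\gamma\in(0,1]$. No constant $L$ depends on $\gamma$ until $\gamma$ is fixed in Step~5. Define
\[
\delta_t=\gamma r_t+\frac{\eta_t}\gamma,\qquad
\chi_t(x)=\int_0^x\min\Big\{1,\frac{a_+}{\delta_t}\Big\}\,da,\qquad
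P_t(x)=x\chi_t'(x)=\min\Big\{x_+,\frac{x_+^2}{\delta_t}\Big\}.
\]
The sequence $\delta_t$ is nonincreasing, and $\chi_t'$ is $1/\delta_t$-Lipschitz with values in $[0,1]$. Moreover,
\[
0\le\chi_t\le P_t,\qquad x-\chi_t(x)\le\delta_t,\qquad|\chi_{t+1}-\chi_t|\le\delta_t-\delta_{t+1}.
\]
We collect the errors in
\[
\Lambda_t=\gamma\big(\eta_t\|G_t\|^2+\alpha_tr_t\|e_t\|^2\big)+\nu_t/\gamma+(\delta_t-\delta_{t+1})+\alpha_t(Q_t)_- .
\]
By \eqref{eq:inc} and the choice of $\delta$,
\begin{equation}\label{eq:err}
\frac{|s_{t+1}-s_t|^2+|u_{t+1}-u_t|^2}{\delta}\le L\Lambda,\qquad\alpha\delta\|e\|^2\le L\Lambda .
\end{equation}
Thus the increments of $\chi_t(s_t)$ and $\chi_t(-u_t)$ equal their linearizations up to $L\Lambda$.

\paragraph{Step 3: Three Lyapunov functions.}
Set
\[
W_t=\chi_t(-u_t),\qquad U_t=F(z_t)+s_t,\qquad V_t=U_t-\chi_t(s_t).
\]
All three are bounded in absolute value by $L$. By \eqref{eq:du}, $\dr W\le-\alpha P(-u)+L\Lambda$. Since $w$ is bounded above and away from zero,
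\begin{equation}\label{eq:W}
\dr W\le-c\,\alpha P(-s)+L\Lambda .
\end{equation}
By \eqref{eq:dF} and \eqref{eq:ds},
\[
\dr V\ge\alpha s+(1-\chi'(s))\,\dr s-L\Lambda\ge\alpha P(s)-L\alpha(1-\chi'(s))|s|\|e\|-L\Lambda .
\]
The middle term on the right vanishes if $s\ge\delta$. If $|s|<\delta$, Young's inequality gives $L|s|\|e\|\le\frac12P(|s|)+\frac12L^2\delta\|e\|^2$. If $s\le-\delta$, then $|s|\|e\|\le LP(-s)$. With \eqref{eq:err}, in all cases
\begin{equation}\label{eq:V}
\dr V\ge\tfrac12\alpha P(s)-L\alpha P(-s)-L\Lambda .
\end{equation}
The same case distinction gives $|s|\|e\|\le LP(|s|)+\delta\|e\|^2$. Adding \eqref{eq:dF} and \eqref{eq:ds} now yields
\begin{equation}\label{eq:U}
\dr U\ge\eta\|G\|^2+\alpha|Q|-L\alpha P(|s|)-L\Lambda .
\end{equation}

\paragraph{Step 4: The sketch error.}
Since $\nabla m$ is Lipschitz, $\dr e=-\alpha e+\eta\nabla m\,G+O(\nu)$. Also $\|e_{t+1}-e_t\|^2\le L\nu$. Hence
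\[
\dr\|e\|^2\le-2\alpha\|e\|^2+L\eta\|e\|\|G\|+L\nu\le-\alpha\|e\|^2+L\frac{\eta^2}\alpha\|G\|^2+L\nu .
\]
Multiply by $r_t$ and use $r_{t+1}\le r_t$ and $r\eta\le\alpha$ to get
\begin{equation}\label{eq:e}
\dr\big(r\|e\|^2\big)\le-\alpha r\|e\|^2+L\eta\|G\|^2+L\nu .
\end{equation}

\paragraph{Step 5: Summation.}
Sum \eqref{eq:W}, \eqref{eq:V}, \eqref{eq:U} and \eqref{eq:e} over $t<\tau$ and take expectations, inserting each resulting bound into the next. The left sides telescope, so
\[
\big\langle\alpha P(|s|)+\eta\|G\|^2+\alpha|Q|+\alpha r\|e\|^2\big\rangle\le L_0\big(1+\langle\Lambda\rangle\big),
\]
with $L_0\ge1$ independent of $\gamma$. Take $\gamma=1/(2L_0)$ and absorb the first term of $\Lambda$ on the left. Since $\sum(\delta_t-\delta_{t+1})\le\delta_0\le L$ and $\delta\le L(r+\eta)$, the first claim follows.

\paragraph{Step 6: Replacing $Q_-$.}
Split $z_t=\bar z_t+N_t$, where $\bar z_0=z_0$, $N_0=0$ and
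\begin{equation}\label{eq:split}
\bar z_{t+1}=(1-\alpha_t)\bar z_t+\alpha_tm_t,\qquad N_{t+1}=(1-\alpha_t)N_t+\alpha_t(h_t-m_t).
\end{equation}
Convexity gives $\omega(\bar z_{t+1})\le(1-\alpha_t)\omega(\bar z_t)+\alpha_t\omega(m_t)$, so $\langle\alpha\omega(\bar z)\rangle\le L+\langle\alpha\omega(m)\rangle$. Next, $\dr\|N\|^2\le-\alpha\|N\|^2+L\alpha^2$, so $\langle\alpha\|N\|^2\rangle\le L\langle\alpha^2\rangle$. Since $\omega$ is $1$-Lipschitz, Lemma~\ref{lem:weight} gives, for any $\beta>0$,
\[
Q_-\le L\omega(\bar z)+L\|N\|\|e\|\le L\omega(\bar z)+\beta r\|e\|^2+\frac{L\|N\|^2}{\beta r}.
\]
For constant $r$ it follows that
\[
\langle\alpha Q_-\rangle\le L\big(1+\langle\alpha\omega(m)\rangle\big)+\beta\langle\alpha r\|e\|^2\rangle+L\langle\nu\rangle/\beta .
\]
Insert this into the first claim and take $\beta$ to be a small constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track} (Tracking and convergence)}\label{app:track}

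We use a standard fact. \emph{If $x_t,\beta_t\ge0$, $\sum\beta_t=\infty$, $\sum\beta_tx_t<\infty$ and $|x_{t+1}-x_t|\le A\beta_t$, then $x_t\to0$.} Indeed, if $x_t\ge2a>0$, the sequence stays at least $a$ until the subsequent $\beta_j$ sum to more than $a/A$. So $\sum_{j\ge t}\beta_jx_j\ge a^2/A$, which is impossible for large $t$.

\paragraph{Part (a).}
We may assume $K\ge1$. Apply Lemma~\ref{lem:energy} with $r=1/K$ and $\tau=\inf\{t:\sum_{j\le t}\alpha_j\omega(m_j)>i\}$, for $i=1,2,\dots$. Almost surely on the stated event,
\begin{equation}\label{eq:finite}
\sum\eta_t\|G_t\|^2+\sum\alpha_t\|e_t\|^2<\infty .
\end{equation}
By \eqref{eq:basic}, also $\sum\eta_t\|\nabla\Phi(\theta_t)\|^2<\infty$. The increments of $\|e_t\|^2$ are at most $L_K\alpha_t$ in absolute value, and those of $\|\nabla\Phi(\theta_t)\|^2$ are at most $L\eta_t$. Both sequences therefore tend to zero, and \eqref{eq:basic} gives the remaining limit. When $\omega\equiv0$, bounded convergence gives the limits in $L^2$.

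\paragraph{Part (b).}
Keep $r=1/K$ and put $\gamma=(\sum\nu_t)^{1/4}\le L_K(\sum\alpha_t^2)^{1/4}$. We may assume $\gamma\le1$, since otherwise the bound is trivial. Let $\tau=\inf\{t:F(z_t)\le0\}$. Before $\tau$ we have $Q_t\ge0$, so Lemma~\ref{lem:energy} gives $\langle\eta\|G\|^2+\alpha r\|e\|^2\rangle\le L$. Hence \eqref{eq:finite}, and with it \eqref{eq:limits}, holds almost surely on $\{\tau=\infty\}$.

Now use \eqref{eq:W} and \eqref{eq:V} with the present $\gamma$. As $\eta_0\le\gamma^2$, we have $\delta_0\le2\gamma$ and $\langle\Lambda\rangle\le L\gamma$. Since $W_0=0\le W_t$, \eqref{eq:W} gives $\langle\alpha P(-s)\rangle\le L\gamma$. Then \eqref{eq:V} gives $\langle(\dr V)_-\rangle\le L\gamma$. The martingale part of $V$ has increments bounded by $L(\alpha_t+\eta_t)$, so Doob's inequality yields
\[
\E\sup_{t\le\tau}(V_0-V_t)\le L\gamma+L\gamma^2 .
\]
Finally, $V_0=\Phi(\theta_0)$, and $V_\tau\le\delta_0$ if $\tau<\infty$. Thus $\Phi(\theta_0)\,\mathbb P(\tau<\infty)\le L\gamma$.

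\paragraph{Part (c).}
Here $Q=0$. Take $r_t=\min\{1,\alpha_t/\eta_t\}$, so that $\sum\nu_t<\infty$. With $\tau=\infty$ and $\gamma$ as in Step~5, the quantities $\langle\eta\|G\|^2\rangle$, $\langle\alpha P(|s|)\rangle$ and $\langle\Lambda\rangle$ are finite. Since $\alpha_t=O(\eta_t)$, the increments of $\|G_t\|^2$ are $O(\eta_t)$, and so $G_t\to0$ almost surely.

By \eqref{eq:W}--\eqref{eq:U}, each of the bounded processes $-W$, $V$, $U$ becomes a submartingale after adding an increasing process with integrable limit. They therefore converge almost surely, and so does
\[
U_t-V_t+W_t=\chi_t(s_t)+\chi_t(-u_t)\le LP_t(|s_t|).
\]
The limit is zero because $\sum\alpha_tP_t(|s_t|)<\infty=\sum\alpha_t$. As $\delta_t\le\delta_0$, this forces $s_t\to0$. Lemma~\ref{lem:stat}, \eqref{eq:basic} and bounded convergence complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rate} (Finite-time bounds)}\label{app:rate}

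Write $[X]=\frac1T\sum_{t<T}\E X_t$.

\paragraph{Part (a).}
Apply Lemma~\ref{lem:energy} with $\tau=T$ and $r=\min\{1,1/K\}$, divide by $\eta T$, and use \eqref{eq:basic}.

\paragraph{Part (c).}
For either sketch, let $m(\theta)$ denote its target, $h_t$ its unbiased batch statistic, and $G(\theta,z)$ the mean ascent direction with the sketch frozen at $z$. For the centered sketch, $G$ is the raw-moment expression evaluated at $(\hat\mu,\hat\sigma^2+\hat\mu^2,\hat C)$, and $z$ starts and stays in a compact box with $\hat\sigma^2\ge0$. In both cases $G(\theta,m(\theta))=\nabla\Phi(\theta)$, the first two $z$-derivatives of $G$ are bounded, and \eqref{eq:basic} holds. Moreover, $\nabla m(\theta)$ and $\Gamma(\theta)=\partial_zG(\theta,m(\theta))$ are bounded and Lipschitz.

Let $\kappa=\eta/\alpha\le1$, use the splitting \eqref{eq:split}, and put $D_t=m_t-\bar z_t$. The vector $N_t$ is a weighted sum of bounded martingale differences, and the squared weights sum to at most $\alpha$. The Azuma--Hoeffding inequality gives $\E\|N_t\|^2\le L\alpha$ and $\E\|N_t\|^4\le L\alpha^2$. Since $z_t-m_t=N_t-D_t$ and $D_t$ is bounded,
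\begin{equation}\label{eq:lin}
\E_tg_t=\nabla\Phi(\theta_t)+\Gamma_tN_t+O\big(\alpha+\|D_t\|+\|N_t\|^2\big).
\end{equation}
From $D_{t+1}=(1-\alpha)D_t+m_{t+1}-m_t$ we obtain, as in Step~4,
\[
\E_t\|D_{t+1}\|^2\le(1-\alpha/2)\|D_t\|^2+L\frac{\eta^2}\alpha\|\E_tg_t\|^2+L\eta^2 .
\]
Sum this, using \eqref{eq:lin} and $\kappa^2\alpha=\eta^2/\alpha\le\eta$:
\begin{equation}\label{eq:D}
[\|D\|^2]\le L\Delta/\eta+L\kappa^2\big([\|\nabla\Phi\|^2]+[\|D\|^2]\big).
\end{equation}

To cancel the linear term in \eqref{eq:lin}, set $\tilde\theta_t=\theta_t+\kappa\Gamma_tN_t$. Then
\[
\tilde\theta_{t+1}-\tilde\theta_t=\eta\big(g_t+\Gamma_t(h_t-m_t-N_t)\big)+\kappa(\Gamma_{t+1}-\Gamma_t)N_{t+1}.
\]
This increment has norm at most $L\eta$. Its conditional mean is $\eta(\nabla\Phi(\theta_t)+O(b_t))$, where $b_t=\alpha+\|D_t\|+\|N_t\|^2+\kappa\|N_t\|$. Also $\nabla\Phi(\tilde\theta_t)=\nabla\Phi(\theta_t)+O(b_t)$. Smoothness of $\Phi$ gives
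\[
\dr\Phi(\tilde\theta)\ge\tfrac\eta2\|\nabla\Phi(\theta_t)\|^2-L\eta b_t^2-L\eta^2 .
\]
As $\Phi$ is bounded, $[\|\nabla\Phi\|^2]\le L(\Delta/\eta+\alpha^2+[\|D\|^2])$. For $\kappa\le c_0$ small enough, combining this with \eqref{eq:D} gives $[\|\nabla\Phi\|^2]\le L(\Delta/\eta+\alpha^2)$. Jensen's inequality proves (c).

\paragraph{Part (b).}
By (c) we may assume $\alpha\le\eta/c_0$. Take $r=\min\{1,\alpha/\eta\}$, so that $\nu\le L\eta^2$. Put $\Delta'=\Delta+\alpha\Omega_T$ and $\pi=\min\{|s|,s^2/(r+\eta)\}$. Lemma~\ref{lem:energy} gives
\[
[\|G\|^2]\le L\Delta'/\eta,\qquad[\pi]+[|Q|]\le L\Delta'/\alpha .
\]
We have $|s|\le\pi+\sqrt{(r+\eta)\pi}$, together with
\[
r/\alpha\le1/\eta,\qquad\sqrt{\eta\Delta'/\alpha}\le\eta+\Delta'/\alpha,\qquad\eta\le\sqrt{\Delta'/\eta}.
\]
Hence $[|s|]\le L(\sqrt{\Delta'/\eta}+\Delta'/\alpha)$, and Lemma~\ref{lem:stat} gives
\[
R_T\le L\big(\sqrt{\Delta'/\eta}+\Delta'/\alpha+[|Q|]^{1/2}\big).
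\]
For CCC, $Q=0$ and $\Delta'=\Delta$. For PCC, each term is at most $L\sqrt{\Delta'/\alpha}$ if $\Delta'\le\alpha$. Otherwise the bound $R_T\le L$ suffices.\qed

\subsection{Proof of Proposition~\ref{prop:sharp} (Sharpness)}\label{app:sharp}

Any smooth curve of moments with $q-\mu^2-C^2>0$ comes from a regression model. Take independent uniform signs $x=(x_1,x_2)$, the label $y=x_1$, and
\begin{equation}\label{eq:real}
f=\mu+Cx_1+\sqrt{q-\mu^2-C^2}\;x_2 .
\end{equation}
We also need a standard trapping argument (cf.\ \citep{benaim}), on a Euclidean space or a cylinder.

\begin{lemma}\label{lem:trap}
Let $b$ be a smooth vector field with flow $\phi$. Let $\mathcal S$ be compact with $\phi_1(\mathcal S)\subset\operatorname{int}\mathcal S$, and let $\mathcal O$ be a bounded open neighborhood of $\bigcup_{0\le t\le1}\phi_t(\mathcal S)$. There is $\gamma>0$ with the following property. Suppose $X_0\in\mathcal S$ and $X_{t+1}=X_t+\alpha_tY_t$ is adapted, where $\|Y_t\|\le\Xi$, and $\|\E_tY_t-b(X_t)\|\le\gamma$ whenever $X_t\in\mathcal O$. If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2\le\gamma^2/(2+2\Xi^2)$, then with probability at least $1/2$ the sequence never leaves $\mathcal O$.
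\end{lemma}

\begin{proof}
Choose $\varrho>0$ so that the $\varrho$-neighborhood of $\phi_t(\mathcal S)$ lies in $\mathcal O$ for $t\in[0,1+\varrho]$ and in $\mathcal S$ for $t\in[1,1+\varrho]$. By Doob's inequality, with probability at least $1/2$ all partial sums of $\alpha_t(Y_t-\E_tY_t)$ have norm at most $\gamma$. Work on this event.

Since $\alpha_t\le\gamma$, time can be cut into blocks with total step size in $[1,1+\gamma]$. On a block starting in $\mathcal S$, the iterates form an Euler scheme with accumulated perturbation $O(\gamma)$, up to and including the first exit from $\mathcal O$. The discrete Gronwall inequality keeps them within $O(\gamma)$ of the flow, with a constant depending only on $b$ and $\mathcal O$. For small $\gamma$ there is thus no exit, and the block ends in $\mathcal S$. Induction over the blocks finishes the proof.
\end{proof}

In (a) and (b), $\theta$ is scalar and $\vartheta=\ell\theta$. We first fix a limiting differential equation, then a small amplitude $\lambda$, and then the threshold for $\sum\alpha_t^2$. The last choice also makes the $O(\alpha_t)$ error in \eqref{eq:basic} as small as Lemma~\ref{lem:trap} requires.

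\paragraph{Part (a).}
Choose an interior point $z^*$ and $v\perp\nabla F(z^*)$ with $v^\top Hv=-2$, where $H$ and $n$ are evaluated at $z^*$. For $|\vartheta|\le2$ let
\[
m=z^*+\lambda\vartheta v+\lambda^2\big(\vartheta^2/2-\vartheta^4/4\big)n,
\]
and cut off $m-z^*$ smoothly outside this interval. In general take $h=m$. For PCC take $z^*=(0,1,-\frac12)$ and use \eqref{eq:real}.

Write $z=z^*+\lambda(av+\zeta)$ with $v^\top H\zeta=0$. For $|\vartheta|\le2$ and bounded $(a,\zeta)$,
\[
\partial_\vartheta m\cdot\nabla F(z)=\lambda^2(\vartheta-\vartheta^3-2a)+O(\lambda^3).
\]
Choose $\ell$ with $\ell^2K\lambda^2=2$. Up to $O(\lambda)$, the mean field is then the FitzHugh--Nagumo-type system
\[
\dot\vartheta=2(\vartheta-\vartheta^3-2a),\qquad\dot a=\vartheta-a,\qquad\dot\zeta=-\zeta .
\]
The positive definite forms $I=\vartheta^2-3\vartheta a+4a^2$ and $J=\vartheta^2+4a^2$ satisfy
\[
\dot I=I+O(I^2),\qquad\dot J=-2J+6\vartheta^2-4\vartheta^4\le-2J+\tfrac94 .
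\]
For small $I_0>0$ the field therefore points strictly into $\mathcal S=\{I\ge I_0,\ J\le2,\ \|\zeta\|\le1\}$. Apply Lemma~\ref{lem:trap} with a neighborhood $\mathcal O$ on which $I>I_0/2$ and $|\vartheta|<2$. On $\mathcal O$,
\[
\partial_\vartheta\Phi=-\lambda^2\big(\vartheta+\vartheta^3+O(\lambda)\big),\qquad\|e\|\ge c\lambda\big(|\vartheta-a|-O(\lambda)\big).
\]
Since $|\vartheta|+|\vartheta-a|$ is bounded below there, the claim follows for small $\lambda$.

\paragraph{Part (b).}
For an integer $j$ to be chosen, define
\[
A=2+\cos\vartheta,\quad\psi=\sqrt{2A}\,\sin j\vartheta,\quad X=-16\sin\vartheta,\quad Y=-4\sin\vartheta-\tfrac12\sin2\vartheta .
\]
Use \eqref{eq:real} with
\[
\mu=\lambda\psi,\qquad q=1+\lambda^2X,\qquad C=(1+q)/4+\lambda^4Y .
\]
The CCC is $\frac12+O(\lambda^4)$. Write the centered sketch in affine coordinates as
\[
\hat\mu=\lambda a_1,\qquad\hat\sigma^2=1+\lambda^2(a_3-a_2),\qquad\hat C=\tfrac12+\tfrac14\lambda^2a_3,
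\]
and put $\mathcal V=a_2-a_1^2$. The population values of $(a_1,a_2,a_3)$ are $(\psi,\psi^2,X)+O(\lambda^2)$. An exact sketch thus has $\mathcal V=O(\lambda^2)$, and it suffices to trap the iterates in a bounded set where $\mathcal V\ge\frac12$.

The estimated denominator is $\hat D=1+\hat\sigma^2+\hat\mu^2=2+\lambda^2(a_3-\mathcal V)$, so $\hat C/\hat D=\frac14+\frac18\lambda^2\mathcal V+O(\lambda^4)$. With primes denoting $\vartheta$-derivatives, the mean ascent direction in $\vartheta$ is
\[
\frac2{\hat D}\Big(C'-\frac{\hat C}{\hat D}q'\Big)=\lambda^4\big(Y'-\tfrac18\mathcal VX'\big)+O(\lambda^6)
=\lambda^4\big(1+2(\mathcal V-A)\cos\vartheta\big)+O(\lambda^6).
\]
Choose $\ell$ with $\ell^2K\lambda^4=k$, where $k\in(0,1]$. Up to $O(\lambda^2)$, the mean field on the cylinder $\vartheta\in\R/2\pi\mathbb Z$ is
\[
\dot\vartheta=k\big(1+2(\mathcal V-A)\cos\vartheta\big),\quad\dot a_1=\psi-a_1,\quad\dot a_2=\psi^2-a_2,\quad\dot a_3=X-a_3 .
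\]

Start in $\mathcal S=\{|a_1|\le\frac1{10},\ |a_2-A|\le\frac1{10},\ |a_3|\le17\}$. As long as $|a_1|,|a_2-A|\le\frac15$, we have $|\mathcal V-A|\le\frac14$. Then $k/2\le\dot\vartheta\le3k/2$ and $\ddot\vartheta=O(k)$, uniformly in $j$. One integration by parts against the phase $j\vartheta$ gives, uniformly in $t$,
\[
\Big|\int_0^te^{t'-t}\psi\,dt'\Big|+\Big|\int_0^te^{t'-t}A\cos(2j\vartheta)\,dt'\Big|=O\Big(\frac1{jk}\Big).
\]
Since $\psi^2=A-A\cos2j\vartheta$ and $\dot A=O(k)$, variation of constants gives
\[
\max\{|a_1|,|a_2-A|\}\le\tfrac1{10}e^{-t}+O\big(k+1/(jk)\big).
\]
Fix $k$ small and then $j$ large, so that the last term is at most $\frac1{20}$. The threshold $\frac15$ is then never reached. Since also $|X|\le16$, the time-one flow maps $\mathcal S$ into its interior. Along the flow, $\mathcal V\ge A-\frac14\ge\frac34$. Lemma~\ref{lem:trap} proves the claim.

\paragraph{Part (c).}
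Let $x=y$ be a uniform sign, $f_\theta(x)=2+\sin\theta+(2+\cos\theta)x$, and $z_0=0$. Along $m(\theta)$,
\[
C=2+\cos\theta,\qquad S=5+2\sin\theta+2\cos\theta,\qquad\Phi\ge\tfrac18,
\]
and the $\theta$-derivatives satisfy $|C'|+|S'|\ge c$. We have
\[
S(z)G=C'-F(z)S',\qquad S(m)\Phi'=C'-\Phi S'.
\]
If $F(z)\le\frac1{16}$, this linear system in $(C',S')$ has a uniformly bounded inverse, so $|G|+|\Phi'|\ge c$. As $|F(z_t)|\le L\alpha t$, this applies to all $t<t_0=\min\{T,\lceil c/\alpha\rceil\}$.

By \eqref{eq:dF} and \eqref{eq:ds}, whose remainders are $O(\alpha^2+\eta^2)$, we have $\dr U\ge\eta G^2-L(\alpha+\eta^2)$. Since $t_0(\alpha+\eta^2)\le L$, it follows that $\sum_{t<t_0}\eta\,\E G_t^2\le L$. The Cauchy--Schwarz inequality gives $\sum_{t<t_0}\E|G_t|\le LT^{3/4}$. Hence $TR_T\ge ct_0-LT^{3/4}$, as claimed.\qed

\end{document}
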